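# A worst-case separation between nonmonotone and monotone line searches for directions close to the negative gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study line search methods for smooth strongly convex functions with a large condition number $\kappa$, when the directions are only known to lie within an angle $\theta$ of the negative gradient. If $\kappa\sin^2\theta\ge35$, every monotone line search needs $\Omega(\theta^2\kappa\log(1/\varepsilon))$ iterations in the worst case to reach relative accuracy $\varepsilon$. For small angles we construct line searches that break this barrier by a power of $\kappa$. They satisfy the Zhang–Hager sufficient decrease condition with a long memory. For twice continuously differentiable functions, any $\omega\in(0,1/2)$ and $\theta\le c_\omega(\log\kappa)^{-2}$, the asymptotic linear rate is at most $1-c_\omega\kappa^{-1/2-\omega}$. Without second derivatives, and for $\theta\le(\log\kappa)^{-400}$, the total number of iterations is at most $\kappa^{0.99}\log(1/\varepsilon)$. We also show that no stepsize rule can guarantee a gain of a power of $\kappa$ in all dimensions unless $\theta=O((\log\kappa)^{-1/5})$.

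**Keywords:** unconstrained optimization; nonmonotone line search; angle condition; linear convergence rate; lower bounds## 1 Introduction

We consider the unconstrained problem

$$\min_{x\in R^n}f(x),\tag{1}$$

where $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz. Let $\kappa=L/\mu$, let $x^*$ be the solution, and put $f^*=f(x^*)$. A line search method takes steps $x_{k+1}=x_k+\alpha_kd_k$, and we write $f_k=f(x_k)$ and $g_k=g(x_k)$. Linear convergence of conjugate gradient and quasi-Newton methods is often derived from just two properties of the directions, $g_k^Td_k\le-c\|g_k\|^2$ and $\|d_k\|\le c_1\|g_k\|$. Up to the scaling of $d_k$, these amount to the angle condition

$$-g_k^Td_k\ge\cos\theta\,\|g_k\|\|d_k\|,\qquad d_k\ne0,\tag{2}$$

with $\cos\theta=c/c_1$. We call such directions *admissible*.

A line search is monotone if $f_{k+1}\le f_k$. Grippo, Lampariello and Lucidi [1] replaced $f_k$ in the Armijo test by a maximum of recent values. Zhang and Hager [2] used an average instead:

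$$f_{k+1}\le C_k+\rho\alpha_kg_k^Td_k,\tag{3}$$

$$C_0=f_0,\qquad Q_{k+1}=\zeta_kQ_k+1,\qquad C_{k+1}=C_k+\frac{f_{k+1}-C_k}{Q_{k+1}},\tag{4}$$

where $\zeta_k\in[0,1]$. We say that the search has *memory* $W$ if $1\le Q_k\le W$ for all $k$. Memory 1 is the monotone case.

Li and Yang [3] combined (3) with a hybrid conjugate gradient method, expecting the longer steps to speed it up. They derived a linear rate from the two direction properties above. Their bound, like that of [2], deteriorates as the memory grows. Other analyses [4–6] show that nonmonotone searches retain linear convergence or the complexity order of monotone searches. None of these results shows that nonmonotonicity helps.

Along the exact negative gradient, long steps are known to help. This goes back to Young [7] for quadratics; see also [8, 9]. For smooth convex functions it was shown by Grimmer [10] and by Altschuler and Parrilo [11]; see [12–15] for later developments. These works give no slower lower bound that holds for every monotone rule. For directions satisfying (2), the worst-case rate of exact line search is known [16]. The accelerated rates in [17, 18] for momentum methods with inexact gradients require a relative error bounded by a negative power of $\kappa$.

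The aim of this paper is to prove that, under (2) with a small positive angle, a nonmonotone search can be faster in the worst case than every monotone search. We obtain four results.

1. If $\kappa\sin^2\theta\ge35$, there are a two-dimensional quadratic and a rule for admissible directions on which every monotone search needs at least $\frac1{28}\kappa\sin^2\theta\,\log(1/\varepsilon)$ iterations (Theorem 5.1).
2. Let $0<\omega<1/2$, let $\kappa$ be large and let $\theta\le c_\omega(\log\kappa)^{-2}$. A search satisfying (3) has asymptotic rate at most $1-c_\omega\kappa^{-1/2-\omega}$, for every twice continuously differentiable $f$ and all admissible directions (Theorem 3.1).
3. Let $\kappa$ be large and $\theta\le(\log\kappa)^{-400}$. Without second derivatives, a search satisfying (3) needs at most $\kappa^{0.99}\log(1/\varepsilon)$ iterations for every $\varepsilon\le1/2$ (Theorem 4.1).
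4. No stepsize rule guarantees a gain of a power of $\kappa$ in all dimensions unless $\theta=O((\log\kappa)^{-1/5})$ (Theorem 5.2).

At $\theta=c_\omega(\log\kappa)^{-2}$, the asymptotic number of iterations per digit thus drops from order at least $\kappa/\log^4\kappa$ to $O(\kappa^{1/2+\omega})$. The latter exponent is arbitrarily close to that of the classical bound for linear conjugate gradients. To our knowledge, this is the first separation of the two kinds of line search by a power of $\kappa$.

The mechanism is as follows. A long step along an inexact direction leaves the floor of a narrow valley and raises $f$. Shorter steps bring the iterate back, and their own errors are proportional to the distance they travel. The work lies in keeping this distance small at all scales at once.

The results are asymptotic in $\kappa$, and their constants are far from practical. Our searches use $L$, and their parameters may depend on $\kappa$. They do not enforce the Wolfe curvature condition. The upper bounds cover directions $d_k=-g_k+\beta_kd_{k-1}$ with $|\beta_k|\|d_{k-1}\|\le\sin\theta\,\|g_k\|$, but not the untruncated hybrid parameter of [3]. We do not obtain a separation for $\theta=0$.

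Section 2 presents the algorithm and its global convergence. Section 3 treats twice differentiable functions and Section 4 the general case. Section 5 contains the lower bounds.

## 2 Nonmonotone line search algorithm and global convergence

A *step of size* $h>0$ is the step with

$$\alpha_k=-\frac{h\,g_k^Td_k}{L\|d_k\|^2}.$$

A *unit step* has $h=1$. A *schedule* is a finite list of sizes whose first entry is at least $1/2$. In (4) we take an integer $W\ge2$, $Q_0=W$ and $\zeta_k=\zeta=1-1/W$, so that

$$C_{k+1}=\zeta C_k+(1-\zeta)f_{k+1}.$$

With the customary $Q_0=1$, the value $Q_k=W$ is reached after $W-1$ preliminary unit steps with $\zeta_k=1$, and the analysis applies from there.

**Algorithm 1**

Step 1. Choose $x_0$, $0<\rho\le1/2$, a schedule, $\Lambda\ge1$ and $W$. Set $C_0=f_0$ and $k=0$. After every step below, update $k$ and $C_k$, and stop if $g_k=0$.

Step 2. If $C_k-f_k<18\Lambda^2\|g_k\|^2/L$, take a unit step and repeat Step 2.

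Step 3. Take the steps of the schedule in order. If one of them would violate (3), take a unit step in its place and abandon the rest. Go to Step 2.

The indices at which Step 2 is entered are called *checkpoints*. Each iteration uses one gradient and at most two function values.

**Assumption 1**

(i) The function $f$ is $\mu$-strongly convex on $R^n$, and $g$ is $L$-Lipschitz.

(ii) Every $d_k$ satisfies (2) with $\theta\le\pi/4$. The directions are otherwise arbitrary and may depend on the whole history.

We scale $f$ so that $L=1$, and put $\tau=\sin\theta$. A step of size $h$ is then $x_{k+1}=x_k-hp_k$, where $p_k$ is the orthogonal projection of $g_k$ onto the line of $d_k$. We have

$$g_k^Tp_k=\|p_k\|^2,\qquad \tfrac12\|g_k\|^2\le\|p_k\|^2\le\|g_k\|^2,\qquad\|g_k-p_k\|\le\tau\|g_k\|,\tag{5}$$

$$f_{k+1}\le f_k-h(1-h/2)\|p_k\|^2.\tag{6}$$

**Theorem 2.1** *Under Assumption 1, every step of Algorithm 1 satisfies (3), and the iterates either reach $x^*$ or converge to it.*

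*Proof* If $f_k\le C_k$, a unit step satisfies (3) by (6). In turn, (3) implies $f_{k+1}\le C_{k+1}$. So (3) always holds, and $C_k-C_{k+1}\ge\rho h\|p_k\|^2/W$. Only finitely many sizes occur and $C_k\ge f^*$. Hence $\sum\|g_k\|^2<\infty$. □

A *run* of a schedule $(h_0,\dots,h_{N-1})$ is a sequence $x_0,\dots,x_N$ obtained by taking its steps along admissible directions, without any test. We set $p_k=0$ if $g_k=0$. The *length* of the run is $\ell=\sum h_k\|g_k\|$. Any two points of the run are within distance $\ell$ of each other.

For $s,\Lambda\ge1$, the schedule is *$(s,\Lambda)$-effective at $x$* if every run with $x_0=x$ satisfies

$$f_0-f_N\ge\frac{sN}{\kappa}(f_N-f^*),\qquad\ell^2\le\Lambda(f_0-f_N).\tag{7}$$

**Lemma 2.1** *Let Assumption 1 hold, let $k_0$ be a checkpoint, and let the schedule be $(s,\Lambda)$-effective at every $x_k$ with $k\ge k_0$. Suppose that*

$$sN\le\kappa,\qquad W\ge10^3\Lambda(s\Lambda+N).\tag{8}$$

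*Then every checkpoint $k\ge k_0$ satisfies*

$$f_k-f^*\le\exp\Bigl(-\frac{s(k-k_0-2W)}{2\kappa}\Bigr)(f_{k_0}-f^*).\tag{9}$$

*Until the next checkpoint, the error stays at most $(1+3\Lambda)(f_k-f^*)$.*

*Proof* Consider a run from a checkpoint $k\ge k_0$, with total decrease $D$. Convexity gives $D\le\|g_k\|\ell$, so $\ell\le\Lambda\|g_k\|$ by (7). Also $\|g_k\|\le2\ell$, so all gradients in the run have norm at most $3\ell$. Consequently any two function values in the run differ by at most $3\ell^2\le3\Lambda D$, and each term $\rho h_i\|p_i\|^2$ is at most $3\ell^2$. The same bounds hold for an initial part of a run, since it can be completed along negative gradients.

If Step 3 is entered at $k$, then $C_k-f_k\ge18\ell^2$. As $\zeta^N\ge0.999$, during the run we have

$$C_i\ge f_k+\zeta^{i-k}(C_k-f_k)-3\ell^2\ge f_k+6\ell^2\ge f_{i+1}+\rho h_i\|p_i\|^2.$$

So the schedule is never abandoned. The last assertion of the lemma also follows.

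Put $S_k=C_k-f_k\ge0$ and $e_k=f_k-f^*$. Let $k<k'$ be consecutive checkpoints, and let $D=f_k-f_{k'}$. In a unit step, $D\ge\|g_k\|^2/4\ge e_k/(2\kappa)$. Thus both for a unit step and for a run,

$$D\ge\frac{(k'-k)e_{k'}}{2\kappa},\qquad S_{k'}\ge\zeta^{k'-k}(S_k+D)-\frac{3N\Lambda}{W}D\ge\zeta^{k'-k}S_k+\frac D2.$$

Now let $k\ge k_0+W$ be a checkpoint. The intervals between checkpoints that end in $(k-W,k]$ contain at least $W$ iterations, and $\zeta^{W-1}\ge1/3$. The error is nonincreasing along checkpoints, so

$$S_k\ge\frac{We_k}{12\kappa}.$$

If Step 2 takes a unit step at this $k$, then

$$D\ge\frac{\|g_k\|^2}{4}\ge\frac{S_k}{72\Lambda^2}\ge\frac{se_k}{\kappa}.$$

With (7), this gives in both cases

$$e_{k'}\le\frac{e_k}{1+s(k'-k)/\kappa}\le\exp\Bigl(-\frac{s(k'-k)}{2\kappa}\Bigr)e_k.$$

The first checkpoint at or after $k_0+W$ is at most $k_0+2W$, and (9) follows. □

## 3 Linear convergence rate for twice differentiable functions

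Fix $0<\omega<1/2$. Choose an integer $B\ge8$ so large that $m=\lceil3\sqrt B\log B\rceil$ satisfies $2m+1\le B^{1/2+\omega}$. Let $a_1,\dots,a_m\in[1,B]$ be the reciprocals of the Chebyshev nodes of $[1/B,1]$. The classical Chebyshev estimate gives

$$\Bigl|\prod_{t=1}^m(1-a_t\lambda)\Bigr|\le2e^{-2m/\sqrt B}\le B^{-5},\qquad 1/B\le\lambda\le1.\tag{10}$$

Let $\mathbf S_0$ be the empty list, and put

$$\mathbf S_i=(\mathbf S_{i-1},\,a_1B^{i-1},\,\mathbf S_{i-1},\,\dots,\,a_mB^{i-1},\,\mathbf S_{i-1}).$$

This schedule has $(m+1)^i-1$ entries, all in $[1,B^i]$. We call the $m$ displayed sizes its *long steps*. Interleaving long steps recursively with shorter ones is the idea behind the method of Kelner et al. [9]. What we need is the stability of the schedule under relative errors that are only logarithmically small.

Let $A$ be symmetric with eigenvalues in $[1/\kappa,1]$, and write $\|z\|_A^2=z^TAz$. Let $J$ be the least integer with $B^J>\kappa$. A *$\gamma$-run* of a schedule is a sequence

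$$z_{k+1}=(I-h_kA)z_k+h_ke_k,\qquad\|e_k\|\le\gamma\|Az_k\|.$$

Its length is $\ell=\sum h_k\|Az_k\|$.

**Lemma 3.1** *There are $c,c'>0$, depending only on $B$, such that for $0<\gamma\le c/J^2$ every $\gamma$-run of $\mathbf S_J$ from $z$ to $z'$ satisfies*

$$\|z'\|_A\le\tfrac14\|z\|_A,\qquad\ell^2\le c'\kappa\|z\|_A^2.$$

*Proof* Let $\Pi_r$ be the spectral projector of $A$ for $(B^{-r},B^{1-r}]$, where $1\le r\le J$. Define the seminorms

$$u_r(z)=\|\Pi_rz\|,\quad X_i=\sum_{r\le i}u_r,\quad Y_i=\sum_{r\le i}2^{r-i}u_r,\quad G_i(z)=B^i\Bigl\|\sum_{r>i}\Pi_rAz\Bigr\|,\quad R_i=X_i+G_i.$$

Note that $G_{i-1}\le u_i+G_i/B$, and hence $R_{i-1}\le R_i$. Put

$$K=2B^{m+2},\qquad\psi_q=\Gamma\gamma\exp\bigl(\Gamma(1-2^{-q}+q/J)\bigr),\qquad\psi=\Gamma e^{2\Gamma}\gamma.$$

Here $\Gamma\ge1$ is chosen large in terms of $B$. Then $c$ is chosen so small that $J^2\psi$ is less than a sufficiently small constant depending on $B$. We have $\gamma\le\psi_q\le\psi$ for $0\le q\le J$. All $O$-constants below depend only on $B$.

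We show by induction that, for $0\le i\le J$, every $\gamma$-run of $\mathbf S_i$ from $z$ to $z'$ satisfies

$$\ell\le e^{i/J}\bigl(K(2X_i-Y_i)+BG_i\bigr),\tag{11}$$

$$B^{i-r}u_r(z')\le2^{r-i}B^{-5}u_r+\psi_{i-r}R_i,\qquad1\le r\le i.\tag{12}$$

Seminorms without an argument are evaluated at $z$. The case $i=0$ is trivial. For the induction step, let $z^t$ and $y^t$ be the first and last points of the $t$th copy of $\mathbf S_{i-1}$, where $0\le t\le m$.

*Preliminary bounds.* The length $\ell_t$ of the long step from $y^t$ to $z^{t+1}$ satisfies

$$\ell_t\le\sum_{r<i}B^{i+1-r}u_r(y^t)+BG_{i-1}(y^t).\tag{13}$$

For $r<i$, the recurrence and (12) give

$$u_r(z^{t+1})\le B^{i+1-r}u_r(y^t)+\gamma\ell_t,$$

$$B^{i+1-r}u_r(y^t)\le2^{r-i+1}B^{-3}u_r(z^t)+B^2\psi_{i-1-r}R_{i-1}(z^t).$$

On eigenvalues $\lambda\le B^{1-i}$, the factors $1-h\lambda$ of $\mathbf S_{i-1}$ lie in $[0,1]$, and those of the long steps have modulus at most $B$. So a copy of $\mathbf S_{i-1}$ increases $G_{i-1}$ by at most $\gamma$ times its length, and $G_{i-1}(z^{t+1})\le BG_{i-1}(y^t)+\gamma\ell_t$.

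With (11) and $J\psi\le1$, these bounds show that the length of the $t$th copy, $\ell_t$ and $R_{i-1}(z^{t+1})$ are all $O(R_{i-1}(z^t))$. Since $m$ depends only on $B$, they are all $O(R_i)$, and so is $\ell$. Iterating the last two displayed inequalities now gives, for $r<i$ and $0\le t<m$,

$$\max\bigl\{B^{i+1-r}u_r(y^t),\,u_r(z^{t+1})\bigr\}\le2^{r-i+1}B^{-3}u_r+O(\psi_{i-1-r}R_i).\tag{14}$$

Every point $\tilde z$ of the run also satisfies

$$u_i(\tilde z)\le B^mu_i+O(\gamma R_i),\qquad G_i(\tilde z)\le G_i+O(\gamma R_i).\tag{15}$$

From $z^m$ onwards all long steps have been taken, so (10) allows us to replace $B^m$ by $B^{-5}$ in (15).

*Proof of (12).* The last remark proves the case $r=i$ if $\Gamma$ is large. Together with (14), it also gives

$$BR_{i-1}(z^m)\le BX_{i-1}(z^m)+Bu_i(z^m)+G_i(z^m)\le(1+O(J\psi))R_i\le(1+O(1/J))R_i.$$

For $r<i$, apply (12) to the last copy and then use (14):

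$$\begin{aligned}B^{i-r}u_r(z')&\le2^{r-i+1}B^{-4}u_r(z^m)+\psi_{i-1-r}BR_{i-1}(z^m)\\&\le2^{r-i}B^{-5}u_r+\psi_{i-1-r}\bigl(1+O(2^{r-i}+1/J)\bigr)R_i.\end{aligned}$$

Since $\psi_{i-r}/\psi_{i-1-r}=\exp(\Gamma(2^{r-i}+1/J))$, this proves (12).

*Proof of (11).* Add (11) over the $m+1$ copies and (13) over the $m$ long steps. By (14) and (15),

$$e^{-(i-1)/J}\ell\le K(2X_{i-1}-Y_{i-1})+2m(2K+1)B^{-3}Y_i+(2m+1)(B^{m+1}u_i+G_i)+O(J\psi R_i).$$

As $2m+1\le B$ and $u_i\le Y_i$, the second and third terms total at most $KY_i+BG_i$. Moreover,

$$(2X_{i-1}-Y_{i-1})+Y_i=2X_i-Y_i.$$

By the choice of $c$, the error term is at most $R_i/J$. Since $R_i\le K(2X_i-Y_i)+BG_i$, this proves (11).

*Conclusion.* For $i=J$ we have $G_J=0$ and $X_J\le2B^{J/2}\|z\|_A$. As $B^J\le B\kappa$, (11) gives the length bound. By (12),

$$\|z'\|_A\le\sum_rB^{(1-r)/2}u_r(z')\le2B^{(1-J)/2}(B^{-5}+\psi)X_J\le4\sqrt B(B^{-5}+\psi)\|z\|_A\le\tfrac14\|z\|_A.\qquad□$$

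**Theorem 3.1** *For every $0<\omega<1/2$ there is $c_\omega>0$ with the following property. Let $\kappa\ge1/c_\omega$ and $\theta\le c_\omega(\log\kappa)^{-2}$. The schedule, $\Lambda$ and $W$ can be chosen, depending only on $\kappa$ and $\omega$, so that Algorithm 1 either terminates or satisfies*

$$\limsup_{k\to\infty}(f_k-f^*)^{1/k}\le1-c_\omega\kappa^{-1/2-\omega}$$

*whenever Assumption 1 holds and $f$ is twice continuously differentiable.*

*Proof* Use the schedule $\mathbf S_J$, which has $N\le(B\kappa)^{1/2+\omega}$ entries. Put $A=\nabla^2f(x^*)$, $z=x-x^*$ and $\gamma=c/J^2$. For small $c_\omega$ we have $\tau\le\gamma/2$ and $N\le\kappa$.

Since $\|g(x)-Az\|=o(\|Az\|)$, (5) gives $\|p-Az\|\le\gamma\|Az\|$ in a ball around $x^*$. So a run is a $\gamma$-run up to and including its first step out of this ball. This initial part can be completed to a $\gamma$-run with zero errors. The length bound of Lemma 3.1 then shows that runs starting close enough to $x^*$ never leave the ball.

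Also $f(x)-f^*=(\frac12+o(1))\|z\|_A^2$. By Lemma 3.1, runs starting near $x^*$ at least halve $f-f^*$ and have $\ell^2=O(\kappa)(f_0-f_N)$. The schedule is therefore $(\kappa/N,\Lambda)$-effective near $x^*$, for some $\Lambda=O(\kappa)$ depending only on $B$ and $\kappa$.

Choose $W$ by (8). By Theorem 2.1, Lemma 2.1 applies from some checkpoint on. It gives the asymptotic rate $e^{-1/(2N)}$, which is at most $1-c_\omega\kappa^{-1/2-\omega}$. □

## 4 Linear convergence rate without second derivatives

Without a fixed Hessian, we replace spectral projectors by an energy. The *weight* of a schedule is $H=\sum h_k$. For a run, put

$$E=\sum_{k=0}^{N-1}\bigl(2h_k(f_k-f_N)-h_k^2\|p_k\|^2\bigr),\qquad v=E/H^2.$$

On a linear function with exact directions, $v$ is the squared norm of the gradient. For $K\ge1$, we call the schedule *$(K,\delta)$-stable* if every run satisfies

$$\ell^2\le K^2E,\qquad\|g_N\|^2\le e^\delta v.$$

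Convexity and (5) give $p_k^T(x_k-z)\ge f_k-f(z)-\tau\|g_k\|\|x_k-z\|$ for every $z$. Expanding $\|x_{k+1}-z\|^2$ and summing, we obtain

$$E+2H(f_N-f(z))\le\|x_0-z\|^2-\|x_N-z\|^2+2\tau\ell\max_k\|x_k-z\|.\tag{16}$$

The next two lemmas are inexact counterparts of the gluing arguments in [11–13]. Repeated gluing with long steps multiplies $K$ and $\delta$ by a constant at each level. Lemma 4.3 removes this growth.

**Lemma 4.1** *There is an absolute constant $A_0$ with the following property. Let $0\le\eta\le2/5$ and $A_0\tau K^2\le\xi\le1/100$. From a point $y$ with $G=\|g(y)\|$, take a step of size $\eta H$ (no step if $\eta=0$), followed by a run of a $(K,\delta)$-stable schedule of weight $H$. Let this run end at $y'$, and put $\Delta=(f(y)-f(y'))/H$. Then*

$$v\le e^\xi G^2,\qquad(1-\eta)\Delta\ge e^{-\xi}v-e^\xi\eta^2G^2.\tag{17}$$

*Proof* The run starts at $x=y-\eta Hp$, where $p$ is the projected gradient at $y$. Put $u=(x-y')/H$, so that $\|u\|\le K\sqrt v$. Inequality (16) with $z=y'$ and with $z=y$, and convexity at $y$, give

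$$\begin{aligned}\|u\|^2&\ge v-2\tau K^2v,\\2\Delta&\ge v+\|u\|^2+2\eta p^Tu-2\tau K^2(v+\eta G\sqrt v),\\\Delta&\le\eta G^2+p^Tu+\tau KG\sqrt v.\end{aligned}$$

Eliminating $\|u\|^2$ and $p^Tu$ yields

$$(1-\eta)\Delta\ge v-\eta^2G^2-O\bigl(\tau K^2(v+\eta^2G^2)\bigr).$$

Eliminating $\Delta$ instead, and using $2p^Tu\le G^2+\|u\|^2$, yields

$$(1+\eta)G^2\ge v+\eta\|u\|^2-O\bigl(\tau K^2(v+G^2)\bigr)\ge(1+\eta)v-O\bigl(\tau K^2(v+G^2)\bigr).$$

The implied constants are absolute, so (17) holds for large $A_0$. □

From now on $\eta=2^{5/4}-2=0.3784\ldots$. For a schedule $\mathbf a$ of weight $H$, put $\mathcal D\mathbf a=(\mathbf a,\eta H,\mathbf a)$. This schedule has weight $2^{5/4}H$. In the next lemma, subscripts 1 and 2 refer to the first and second constituent schedules and their runs.

**Lemma 4.2** *Let $\xi\le1/100$.*

(i) *Let $\mathbf a_i$ be $(K_i,\delta_i)$-stable, with $A_0\tau K_2^2\le\xi$, and put $w=H_1^2/(H_1+H_2)^2$. Every run of $(\mathbf a_1,\mathbf a_2)$ satisfies*

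$$E\ge E_1+E_2,\qquad v\ge wv_1+e^{-\xi}(1-w)v_2\ge e^{-w\delta_1-\xi}v_2.\tag{18}$$

*Hence $(\mathbf a_1,\mathbf a_2)$ is $\bigl(\sqrt{K_1^2+K_2^2},\ \delta_2+w\delta_1+\xi\bigr)$-stable.*

(ii) *Let $\mathbf a$ be $(K,\delta)$-stable, with $A_0\tau K^2\le\xi\le\delta\le1/100$. Then $\mathcal D\mathbf a$ is $(4K,16\delta)$-stable. For an absolute constant $w_0\in[1/32,1/2]$, its runs satisfy*

$$v\ge e^{-8\delta}\bigl(w_0v_1+(1-w_0)v_2\bigr).\tag{19}$$

*Proof* In both parts we apply Lemma 4.1 at the end of the first run.

(i) Here $E=E_1+E_2+2H_1H_2\Delta$ and $\Delta\ge e^{-\xi}v_2$. This gives the first two inequalities in (18). The third follows from $v_1\ge e^{-\delta_1}G^2\ge e^{-\delta_1-\xi}v_2$ and $we^{-\delta_1}+1-w\ge e^{-w\delta_1}$. The length bound follows from the Cauchy–Schwarz inequality.

(ii) Here $E=E_1+E_2+2(1+\eta)H^2\Delta-\eta^2H^2\|p\|^2$. Put $q=(3+\eta)/(1-\eta)=5.435\ldots$, so that $1-q\eta^2=0.2217\ldots$. By (17) and $G^2\le e^\delta v_1$,

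$$(2+\eta)^2v\ge(1-q\eta^2e^{2\delta})v_1+qe^{-\delta}v_2\ge e^{-8\delta}\bigl((1-q\eta^2)v_1+qv_2\bigr).$$

Since $1-q\eta^2+q=(2+\eta)^2$, this is (19) with $w_0=0.039\ldots$. As $v_1\ge e^{-2\delta}v_2$, the final gradient has squared norm at most $e^\delta v_2\le e^{11\delta}v$. The same display gives $E\ge E_1/5+5E_2$. Therefore

$$\ell\le(K+\eta e^{\delta/2})\sqrt{E_1}+K\sqrt{E_2}\le4K\sqrt E.\qquad□$$

Let $b$ be a large power of 2, and put $\nu=12\log_2b$ and $m=(b-2)b^{60}$. For $0\le j\le75$, let $\mathbf P_j$ consist of $b^j$ steps of size $1/2$. For $j\ge76$, define

$$\mathbf M_j=\mathcal D^\nu\mathbf P_{j-76},\qquad\mathbf P_j=(\mathbf P_{j-1},\underbrace{\mathbf M_j,\dots,\mathbf M_j}_{m},\mathbf P_{j-1}).$$

By induction, $\mathbf P_j$ has weight $T_j=b^j/2$, and $\mathbf M_j$ has weight $b^{15}T_{j-76}=b^{-60}T_{j-1}$. The middle part supplies the speed. The first copy of $\mathbf P_{j-1}$ lowers the gradient before it, and the last copy absorbs the errors that it leaves.

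**Lemma 4.3** *Let $b$ exceed a sufficiently large absolute constant, and let $\tau\le b^{-400}$. For $0\le j\le b$, the schedule $\mathbf P_j$ is $(b^3,b^{-124})$-stable and has $N_j\le b^{3+25j/26}$ entries.*

*Proof* The bound on $N_j$ is clear for $j\le75$. For larger $j$ it follows from

$$N_j\le2N_{j-1}+2b^{73}N_{j-76},$$

because $76\cdot25/26>73$.

Put $\xi=b^{-200}$. The condition $A_0\tau K^2\le\xi$ holds for all $K\le b^{90}$, which covers every use of Lemmas 4.1 and 4.2 below. We prove that $\mathbf P_j$ is $(K_j,\delta_j)$-stable, where

$$K_j=10b(j+1)(1+2/b)^j\le b^3,\qquad\delta_j=2b^{75}\xi(1+1/b)^j\le b^{-124}.$$

*Initial levels.* For one step of size $1/2$, (5) and (6) give $E\ge\|g_0\|^2/16=\ell^2/4$. The standard inequality $f_0\ge f_1+g_1^T(x_0-x_1)+\frac12\|g_1-g_0\|^2$ gives

$$4E\ge\|g_1\|^2-\|g_1-p_0\|^2+2\|g_1-g_0\|^2\ge\|g_1\|^2-2\tau^2\|g_0\|^2\ge\|g_1\|^2-32\tau^2E.$$

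So one step is $(2,\xi)$-stable. Append $N\le b^{75}$ such steps one at a time, and let $E_i$ be the energy of the $i$th. Lemma 4.2(i) gives $\delta\le2N\xi$ and $E\ge e^{-\xi}\sum_{i=1}^N(2i-1)E_i$. Hence

$$\ell^2\le4e^\xi E\sum_{i=1}^N\frac1{2i-1}\le b^2E.$$

This proves the claim for $j\le75$.

*The final gradient.* Let $j\ge76$. By Lemma 4.2(ii), $\mathbf M_j$ is $(b^{27},b^{48}\delta_{j-1})$-stable. Start with the last copy of $\mathbf P_{j-1}$, prepend the copies of $\mathbf M_j$ one at a time, and then prepend the first copy. In Lemma 4.2(i) we have $w\le b^{-120}$ for each $\mathbf M_j$, $w=b^{-2}$ for the first copy, and always $K_2^2\le b^{115}$. The resulting value of $\delta$ is at most

$$\delta_{j-1}+mb^{-72}\delta_{j-1}+b^{-2}\delta_{j-1}+(m+1)\xi\le\delta_j.$$

By (18), the runs of the first and last copies satisfy $E_{\rm first}\le E$ and $v_{\rm last}\le2v$. Their total length is therefore at most $(1+2/b)K_{j-1}\sqrt E$. It remains to bound the length of the middle part by $10b\sqrt E$.

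*The middle part.* Put $\lambda=b^{-76}$, so that $\lambda\ge b^{48}\delta_{j-1}$. Let $G_0$ be the gradient norm at the start of the middle part, and $G_t$ the norm after its $t$th copy of $\mathbf M_j$. By (17) and stability, $G_t^2\le e^{2\lambda}G_{t-1}^2$. Hence $G_t^2\le2G_0^2$ for all $t\le m$.

The run of the $t$th copy has the structure of a binary tree of depth $\nu$. A node $\sigma$ at depth $i$ is a run of $\mathcal D^{\nu-i}\mathbf P_{j-76}$. The end of $\sigma$ is joined to the end of the root by at most $\nu$ pieces, each consisting of an inserted step and a sibling run. By (17) and stability, each piece multiplies the squared gradient norm by at most $e^\lambda$. Thus $v_\sigma\ge e^{-(\nu+1)\lambda}G_t^2$. Define

$$v_*=e^{-(2\nu+1)\lambda}G_t^2,\qquad y_\sigma=e^{-i\lambda}v_\sigma-v_*\ge0.$$

By (19), the value of $y$ at a node is at least $1/32$ of its value at either child. Since $32^\nu=b^{60}$, we have $y_\sigma\le b^{60}y_{\rm root}$. By (17),

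$$y_{\rm root}\le e^\xi G_{t-1}^2-v_*\le G_{t-1}^2-G_t^2+b^{-60}G_0^2.$$

Every node therefore satisfies

$$v_\sigma\le V_t:=6G_0^2+2b^{60}(G_{t-1}^2-G_t^2).$$

The differences telescope, so $\sum_tV_t\le8mG_0^2$ and $\sum_t\sqrt{V_t}\le3mG_0$.

Let $H=b^{15}T_{j-76}$ be the weight of $\mathbf M_j$. The $b^{12}$ leaves of the $t$th tree have total length at most $b^{12}b^3T_{j-76}\sqrt{V_t}=H\sqrt{V_t}$. Each inserted step starts at the end of a node, where the gradient norm is at most $2\sqrt{V_t}$. These steps add at most $2H\sqrt{V_t}$. So the middle part has length at most

$$9mHG_0\le9bT_{j-1}G_0\le10b\sqrt{E_{\rm first}}\le10b\sqrt E.$$

Since $(1+2/b)K_{j-1}+10b\le K_j$, the induction is complete. □

**Theorem 4.1** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$. Denote by $k(\varepsilon)$ the first index of Algorithm 1 with $f_k-f^*\le\varepsilon(f_0-f^*)$.*

(i) *If $\kappa$ is sufficiently large and $\theta\le(\log\kappa)^{-400}$, then the schedule, $\Lambda$ and $W\le\kappa^{0.82}$ can be chosen, depending only on $\kappa$, so that*

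$$k(\varepsilon)\le\kappa^{0.99}\log(1/\varepsilon).$$

(ii) *If $\theta>0$ is sufficiently small, then the schedule, $\Lambda$ and $W$ can be chosen, depending only on $\theta$, so that for all $\kappa\ge W$,*

$$k(\varepsilon)\le3W+2\kappa\exp(-\theta^{-1/400})\log(1/\varepsilon).$$

*Proof* Under the hypotheses of Lemma 4.3, apply (17) with $\eta=0$ to a run of $\mathbf P_j$. It gives

$$f_0-f_N\ge\tfrac12T_j\max\{v,\|g_N\|^2\}.$$

We also have $\|g_N\|^2\ge2(f_N-f^*)/\kappa$ and $\ell^2\le b^6T_j^2v$. So $\mathbf P_j$ is $(s,\Lambda)$-effective everywhere, for

$$\Lambda=b^{6+j},\qquad1\le s\le\tfrac12b^{j/26-3}\le T_j/N_j.$$

Take the least integer $W$ allowed by (8). If $T_j\le\kappa$, Lemma 2.1 with $k_0=0$ yields

$$k(\varepsilon)\le3W+\frac{2\kappa}{s}\log(1/\varepsilon).\tag{20}$$

(i) Let $b$ be the largest power of 2 not exceeding $\log\kappa$, and let $j$ be the largest integer with $b^j\le\kappa^{0.4}$. Then $j\le b$. Since $0.4/26>0.015$, we can take $s=\kappa^{0.015}$ for large $\kappa$. Then $W\le\kappa^{0.82}$, and (20) gives the claim.

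(ii) Let $b$ be the largest power of 2 not exceeding $\theta^{-1/400}$, and take $j=b$. For small $\theta$ we have $\frac12b^{b/26-3}\ge e^{2b}$, so we can take $s=\exp(\theta^{-1/400})$. Since $T_j\le W\le\kappa$, (20) applies. □

## 5 Lower bounds for other line searches

In this section $0<\theta\le\pi/4$. The stepsizes may be chosen with full knowledge of $f$ and of the rule that generates the directions. In both theorems this rule depends only on the current gradient.

**Theorem 5.1** *Let $W\ge1$ and $\kappa\sin^2\theta\ge35W^2$. There are a quadratic on $R^2$ with condition number $\kappa$, a starting point and a rule for admissible directions with the following property. If $\alpha_k\ge0$ and $f_{k+1}\le C_k$ for all $k$, where (4) has memory $W$, then*

$$f_k-f^*\ge\Bigl(1-\frac{14W}{\kappa\sin^2\theta}\Bigr)^k(f_0-f^*).$$

*In particular, $k(\varepsilon)\ge\kappa\sin^2\theta\,\log(1/\varepsilon)/(28W)$. The case $W=1$ covers every monotone line search.*

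*Proof* Let $\mu=1/\kappa$ and $f(s,t)=\frac12(\mu s^2+t^2)$, and start at $(1,0)$. If $|t|\ge\mu|s|\cot\theta$, take $d=(0,-t)$, which is admissible. Otherwise rotate $-g$ by the angle $\theta$ towards the $t$-axis, in a fixed sense if $t=0$. Call a step of the second kind *moving*.

Put $a=\mu/\tau^2$, $u_k=\mu s_k^2/2$ and $Z_k=C_{k-1}-u_k$, with $C_{-1}=C_0$. Then $Z_0=0$ and $0\le C_k-f_k\le Z_k$. We prove by induction that

$$Z_k\le25W^2au_k,\qquad u_{k+1}\ge(1-14Wa)u_k.\tag{21}$$

A step that is not moving leaves $u_k$ unchanged and does not increase $Z_k$.

In a moving step, the direction makes an angle $\chi\in[\theta,\pi/2)$ with the $s$-axis, and $|t_k|\le\mu|s_k|\tan\chi$. With $r=|s_{k+1}-s_k|$, we have

$$Z_k\ge f_{k+1}-f_k\ge-\mu|s_k|r(1+\tan^2\chi)+\tfrac12r^2\tan^2\chi.$$

Thus $r^2\le2(\mu|s_k|r+Z_k)/\tau^2$, and so $r\le2\mu|s_k|/\tau^2+\sqrt{2Z_k}/\tau$. It follows that

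$$u_k-u_{k+1}\le\mu|s_k|r\le4au_k+2\sqrt{au_kZ_k}\le(4+10W)au_k.$$

This gives the second part of (21). Before a moving step we also have $f_k-u_k\le au_k$, and (4) gives $C_k\le C_{k-1}-(C_{k-1}-f_k)/W$. Therefore

$$Z_{k+1}\le(1-1/W)Z_k+(5+10W)au_k\le(25W^2-10W)au_k\le25W^2au_{k+1},$$

where the last inequality uses $35W^2a\le1$. This proves (21). The theorem follows from $f_k\ge u_k$, $f_0=u_0$ and $14Wa\le2/5$. □

For fixed small $\theta$ and large $\kappa$, a monotone search can thus improve the order $\kappa\log(1/\varepsilon)$ by at most a factor $O(\theta^{-2})$. Theorem 4.1(ii) gives a factor of order $\exp(\theta^{-1/400})$. Theorem 5.1 also shows that such a gain requires a long memory. The last theorem shows that a gain exponential in a power of $1/\theta$ is the most that any search can guarantee.

**Theorem 5.2** *Let $n=\lceil5000/\sin^5\theta\rceil$ and $\kappa>2^n$. There are a quadratic on $R^{n+1}$ with condition number $\kappa$ and a rule for admissible directions such that, for every $x_0\ne x^*$ and all stepsizes $\alpha_k\ge0$,*

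$$\liminf_{k\to\infty}(f_k-f^*)^{1/k}\ge(1-2^n/\kappa)^2.$$

*Consequently, for fixed $a>0$, a rate $1-\kappa^{a-1}$ can be guaranteed in all dimensions only if $\theta=O((\log\kappa)^{-1/5})$.*

*Proof* Write $x=(s,y)\in R\times R^n$, and let

$$f(x)=\frac{s^2}{2\kappa}+\frac12\sum_{j=1}^n\lambda_jy_j^2,\qquad\lambda_j=2^{j-n}.$$

Write $g=(g_s,g_y)$ and $G=\|g_y\|$, and set $\operatorname{sgn}0=1$. With $p=10/9$, consider the norm

$$V(x)=|s|+\frac\tau{30}\|y\|_p.$$

It suffices to find, for each $x\ne0$, a direction with $\|d+g\|\le\tau\|g\|$ and

$$V(x+\alpha d)\ge(1-2^n/\kappa)V(x)\quad\text{for all }\alpha\ge0.\tag{22}$$

Such a direction is admissible.

In the first case, $|g_s|\le\tau G/2$. Take $d=(\frac12\tau G\operatorname{sgn}s,\,-g_y)$, so that $\|d+g\|\le\tau G$. Put $\hat y=y/\|y\|_p$ and $\hat G=G/\|y\|_p$. Since $|\hat y_j|\le\hat G/\lambda_j$, splitting the sum at $\lambda_j=\hat G$ gives

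$$\sum_j\lambda_j|\hat y_j|^p\le\hat G+\hat G\sum_{\lambda_j>\hat G}(\hat G/\lambda_j)^{1/9}\le15\hat G.$$

So the derivative of $\|y\|_p$ along $-g_y$ is at least $-15G$. The right derivative of $V$ along $d$ is therefore nonnegative, and (22) follows from convexity.

In the second case, $|g_s|>\tau G/2$. Take

$$d=-\bigl(g_s,\ g_y+\tau|g_s|n^{-1/2}\operatorname{sgn}y\bigr),$$

so that $\|d+g\|=\tau|g_s|$. The second component satisfies $\|d_y\|_p\ge\tau|g_s|n^{2/5}\ge30|g_s|/\tau$. By the triangle inequality,

$$V(x+\alpha d)\ge|s|-\alpha|g_s|+\frac\tau{30}\bigl(\alpha\|d_y\|_p-\|y\|_p\bigr)\ge V(x)-\frac\tau{15}\|y\|_p.$$

Finally, $\|y\|_p\le G\sum_j\lambda_j^{-1}\le2^{n+1}|s|/(\tau\kappa)$, which gives (22).

The rate $1-\kappa^{a-1}$ therefore requires $2^{n+1}\ge\kappa^a$, and the last assertion follows. □
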